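# A Note on the Gradient of the Matrix Fischer-Burmeister Merit Function: A Short Proof of Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short algebraic proof of the theorem of Sim, Sun and Ralph that the squared norm of the Fischer-Burmeister function on real symmetric matrices has a Lipschitz continuous gradient. The proof yields a global Lipschitz constant, in the Frobenius norm, that does not depend on the size of the matrices.

## 1 Introduction

The Fischer-Burmeister function (FB function) turns a semidefinite complementarity problem into an equation, and half its squared norm is a merit function for that problem. Tseng [9] proved that this merit function is differentiable and computed its gradient. Sim, Sun and Ralph [7] then proved that the gradient is Lipschitz continuous, a standard hypothesis in the analysis of descent methods. For the second-order cone, continuous differentiability is due to Chen and Tseng [4], and Lipschitz continuity of the gradient to Chen, Sun and Sun [3]. Kong, Tunçel and Xiu [6] extended the Lipschitz property to Euclidean Jordan algebras.

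The difficulty is that the gradient involves the inverse of a Lyapunov operator which can degenerate. The proof in [7] regularizes this operator, differentiates a matrix square root and then the regularized inverse, and bounds the resulting terms entry by entry. It concludes with the mean value theorem and a passage to the limit, and its constants grow with the size of the matrices.

In this note we subtract the Lyapunov equations at two arbitrary points and estimate the difference directly. No regularization, differentiation or limit is needed for the Lipschitz estimate, and singular matrices need no separate treatment. We obtain the main theorem of [7] with the constant $1+3/\sqrt2$, and the constant $7+3\sqrt2$ for the gradient of the merit function. We consider real symmetric matrices only. All auxiliary results are proved here, including Tseng's formula and the Lipschitz continuity of the FB function, which [7] takes from [9] and [8].

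We write $S^n$ for the space of real symmetric $n\times n$ matrices, $\langle A,B\rangle=\mathrm{Trace}(A^TB)$ for the trace inner product, and $\|\cdot\|$ for the associated Frobenius norm (the Euclidean norm on vectors). The spectral norm is $\|\cdot\|_2$. Recall that $\|AB\|$ is at most $\|A\|_2\|B\|$ and at most $\|A\|\,\|B\|_2$. A pair $(X,Y)\in S^n\times S^n$ is identified with the $2n\times n$ matrix $Z=\begin{bmatrix}X\\ Y\end{bmatrix}$, so that $\|Z\|^2=\|X\|^2+\|Y\|^2$.

## 2 Preliminaries

**Definition 2.1** *For $X,Y\in S^n$, let $C:=(X^2+Y^2)^{1/2}=(Z^TZ)^{1/2}$ be the positive semidefinite square root. The FB function and its merit function are*
$$\Phi(X,Y):=C-X-Y,\qquad \Psi(X,Y):=\tfrac12\|\Phi(X,Y)\|^2 .$$

Following [9], put $\mathcal L_C(A):=CA+AC$, and let $S_C$ be the space of matrices in $S^n$ that vanish on $\ker C$. In an orthonormal eigenbasis of $C$, with eigenvalues $c_i$, the members of $S_C$ are the symmetric matrices supported on the positions $(i,j)$ with $c_i,c_j>0$, and $\mathcal L_C$ multiplies the $(i,j)$ entry by $c_i+c_j$. Thus $\mathcal L_C$ is a bijection of $S_C$. Moreover,
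$$\|Cw\|^2=\|Xw\|^2+\|Yw\|^2\qquad\text{for every vector } w, \tag{1}$$
so $X,Y\in S_C$. Hence $G:=\mathcal L_C^{-1}(X+Y)$ is defined for every $(X,Y)$. It is the symmetric matrix determined by
$$CG+GC=X+Y,\qquad \ker C\subseteq\ker G. \tag{2}$$

The main theorem of [7] (Theorem 3.1 there) states that $(X,Y)\mapsto GX$ is globally Lipschitz continuous. The factor $X$ is essential: for $n=1$ and $(x,y)\ne(0,0)$ we have $G=(x+y)/(2\sqrt{x^2+y^2})$, which has no limit at the origin. We shall therefore bound $G$, and estimate its increments only after multiplying them by $Z$.

From now on, $(X,Y)$ and $(X',Y')$ are arbitrary points of $S^n\times S^n$, and $Z',C',G'$ are the matrices attached to the second point. We set
$$U:=X'-X,\qquad V:=Y'-Y,\qquad D:=C'-C,\qquad \delta:=\|Z'-Z\|.$$
Then $\delta^2=\|U\|^2+\|V\|^2$ and $\|U+V\|\le\sqrt2\,\delta$.

## 3 The proof

**Lemma 3.1** $\|G\|_2\le 1/\sqrt2$.

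**Proof.** Let $S:=X+Y$. By (1), $\|Sw\|\le\sqrt2\,\|Cw\|$ for all $w$. It follows that both matrices $\sqrt2\,C\pm S$ are positive semidefinite, since an eigenvector $w$ with eigenvalue $-\mu<0$ would satisfy $\|Sw\|=\|\sqrt2\,Cw+\mu w\|>\sqrt2\,\|Cw\|$.

Now let $v$ be an eigenvector of $G$ with eigenvalue $\lambda\neq0$. By (2), $v\notin\ker C$, so $v^TCv>0$, and
$$2|\lambda|\,v^TCv=|v^T(CG+GC)v|=|v^TSv|\le\sqrt2\,v^TCv .$$
Hence $|\lambda|\le1/\sqrt2$. **QED**

The first half of this proof is a standard argument for the monotonicity of the matrix square root; see [2, Chapter V]. The next lemma is the inequality of Araki and Yamagami [1] (see also Kittaneh [5]). We include the usual kind of proof, which compares singular vectors.

**Lemma 3.2** $\|D\|\le\sqrt2\,\delta$.

**Proof.** Take singular value decompositions $Z=\sum_{i=1}^n a_ip_iu_i^T$ and $Z'=\sum_{j=1}^n b_jq_jv_j^T$, so that $C=\sum_i a_iu_iu_i^T$ and $C'=\sum_j b_jv_jv_j^T$. Fix $i,j$, and write $a=a_i$, $b=b_j$, $s=u_i^Tv_j$, $t=p_i^Tq_j$. Then $u_i^TDv_j=(b-a)s$, and
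$$\begin{aligned}
\big(p_i^T(Z'-Z)v_j\big)^2+\big(q_j^T(Z'-Z)u_i\big)^2&=(bt-as)^2+(bs-at)^2\\
&=(b-a)^2(s^2+t^2)+2ab(s-t)^2\ \ge\ (u_i^TDv_j)^2 .
\end{aligned}$$
Sum over $i$ and $j$. The right side gives $\|D\|^2$, and the left side gives at most $2\delta^2$ by Bessel's inequality. **QED**

**Lemma 3.3** *For every $H\in S^n$, $\ \|ZH\|\le\|CH+HC\|/\sqrt2$.*

**Proof.** Since $Z^TZ=C^2$, we have $\|ZH\|=\|CH\|=\|HC\|$. Also $\langle CH,HC\rangle=\|C^{1/2}HC^{1/2}\|^2\ge0$. Therefore $\|CH+HC\|^2\ge2\|ZH\|^2$. **QED**

Lemmas 3.1 and 3.3 are dimension-free counterparts of two of the bounds in [7, Lemma 3.3]. Note that Lemma 3.3 does not require $H\in S_C$. This allows us to compare points at which $C$ has different kernels.

**Theorem 3.1** *For every $n$ and all $(X,Y),(X',Y')\in S^n\times S^n$,*
$$\|Z'G'-ZG\|\le\Big(1+\frac3{\sqrt2}\Big)\|Z'-Z\| .$$
*In particular, $\mathcal L_C^{-1}(X+Y)X$, $\mathcal L_C^{-1}(X+Y)Y$ and their transposes are globally Lipschitz continuous on $S^n\times S^n$ with this constant.*

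**Proof.** Let $H:=G'-G$. Subtracting the equations (2) at the two points gives
$$CH+HC=U+V-DG'-G'D. \tag{3}$$
By Lemmas 3.1 and 3.2, the right side has norm at most $\sqrt2\,\delta+2\delta$. So $\|ZH\|\le(1+\sqrt2)\,\delta$ by Lemma 3.3, and
$$\|Z'G'-ZG\|=\|ZH+(Z'-Z)G'\|\le(1+\sqrt2)\,\delta+\frac{\delta}{\sqrt2}=\Big(1+\frac3{\sqrt2}\Big)\delta .$$
The last assertion follows because the two blocks of $ZG$ are $XG=(GX)^T$ and $YG=(GY)^T$. **QED**

A regularized version of (3) occurs in the proof of [7, Lemma 3.2], as a step in computing a derivative. The simplification here comes from estimating (3) as it stands.

It remains to pass to $\Psi$. Formula (4) below is Tseng's [9, Lemma 6.3(b)], rearranged. We derive it by expanding $(C+D)^2$, a device also used in [9] and [7].

**Corollary 3.1** *For every $n$, the function $\Psi$ is differentiable on $S^n\times S^n$, with*
$$\nabla\Psi(X,Y)=\begin{bmatrix}2X+Y\\ X+2Y\end{bmatrix}-\begin{bmatrix}C\\ C\end{bmatrix}-\begin{bmatrix}XG\\ YG\end{bmatrix}-\begin{bmatrix}GX\\ GY\end{bmatrix}, \tag{4}$$
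*and $\|\nabla\Psi(X',Y')-\nabla\Psi(X,Y)\|\le(7+3\sqrt2)\,\|Z'-Z\|$ for all $(X,Y)$ and $(X',Y')$.*

**Proof.** We have $\Psi=\|X\|^2+\|Y\|^2+\langle X,Y\rangle-F$, where $F(X,Y):=\langle C,X+Y\rangle$. Expanding $(C+D)^2=(X+U)^2+(Y+V)^2$ gives
$$CD+DC=XU+UX+YV+VY+U^2+V^2-D^2 .$$
By (2), $\langle D,X+Y\rangle=\langle G,CD+DC\rangle$. Consequently,
$$\begin{aligned}
F(X',Y')-F(X,Y)&=\langle C,U+V\rangle+\langle D,X+Y\rangle+\langle D,U+V\rangle\\
&=\langle C+XG+GX,\,U\rangle+\langle C+YG+GY,\,V\rangle+R,
\end{aligned}$$
where $R:=\langle D,U+V\rangle+\langle G,U^2+V^2-D^2\rangle$. By Lemma 3.2, $R=O(\delta^2)$. This proves differentiability and (4).

The first term of (4) is linear, with Lipschitz constant $3$. The second has Lipschitz constant $2$ by Lemma 3.2. Each of the last two has Lipschitz constant $1+3/\sqrt2$ by Theorem 3.1. These four numbers add up to $7+3\sqrt2$. **QED**

Finally, (4) gives $\nabla\Psi(0,0)=0$ and, for the identity matrix $I$, $\nabla\Psi(-I,-I)=-(3+2\sqrt2)(I,I)$. So no Lipschitz constant of $\nabla\Psi$ is smaller than $3+2\sqrt2$, and for every $n$ the constant in Corollary 3.1 is less than twice the best possible one.
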